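# The Cost of a Cap on Price Changes: Minimax Dynamic Pricing under Demand Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller learns a drifting revenue curve from noisy sales and may move the price by at most $\eta$ per period. We determine the minimax dynamic regret. In the squared-exponential model of Lemma and Detective (2026), with variation budget $1\le V\le\eta T$, it is $V^{1/3}T^{2/3}+\sqrt{VT/\eta}$ up to a factor $T^{o(1)}$. For single-peaked curves we determine it up to logarithms, jointly in the cap, the speed of the curve, the speed of its peak and the total size of abrupt shocks.

The answer contains a cost unrelated to keeping up with the market. Slow price changes are confounded with drift in the level of revenue, which limits what any experiment can learn about price sensitivity. If a smooth single-peaked curve moves by at most $v$ per period, the optimal regret per period is $v^{2/5}+v^{14/9}\eta^{-4/3}$. The cap therefore starts to hurt at $\eta=v^{13/15}$, when the price can still move much faster than the optimum. Our upper bounds hold against an unconstrained oracle, and our lower bounds hold against an oracle that obeys the cap.

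## Table of Contents

1. Introduction
2. Related work
3. Model
4. Algorithm: randomized ramps and restarted sweeps
5. Theory I: how fast a capped seller can learn
6. Theory II: minimax dynamic regret
7. Extensions: smoothness, unknown drift, and several products
8. Discussion and limitations

## 1 Introduction

Repricing systems often run behind a guardrail: today's price must be close to yesterday's. Whoever sets the guardrail needs to know how tight it can be before it costs revenue. In a stationary market it mainly delays learning. In a drifting market learning never ends, so the cost recurs.

Lemma and Detective (2026), our source paper, study drifting revenue curves and raise the constraint $|p_t-p_{t-1}|\le\eta$ as an extension. They propose an oracle subject to the same constraint, and suggest that regret may then come mainly from failing to chase the optimal price. They give no bound for this problem. We show that chasing is one of three costs of a cap.

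The second cost is *inspection*. When the curve has several peaks, checking a distant one requires a slow passage through bad prices.

The third is *confounding*. An unconstrained seller separates the effect of price from market drift by switching prices quickly and at random. A capped seller must choose between small fast experiments, which drown in noise, and large slow ones, which drown in drift. We prove that no adaptive design escapes this choice. Even drift that leaves the optimal price unchanged becomes expensive.

The table gives the resulting minimax rates for $\eta$ above $v$. It omits subpolynomial factors and a one-time start-up cost $1/\eta$.

| Curves | Drift | Regret per period | Cap is free if |
|---|---|---|---|
| Smooth, any shape | Total variation $vT$ | $v^{1/3}+(v/\eta)^{1/2}$ | $\eta\ge v^{1/3}$ |
| Smooth, one peak | Total variation $vT$ | $v^{2/5}+v/\eta$ | $\eta\ge v^{3/5}$ |
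| Smooth, one peak | At most $v$ per period | $v^{2/5}+v^{14/9}\eta^{-4/3}$ | $\eta\ge v^{13/15}$ |
| One peak | Peak moves $v$ per period, level by order one | $v^{2/5}+(v/\eta)^{1/2}$ | $\eta\ge v^{1/5}$ |

In the last two rows, an informed seller could post the optimal price in every period without violating the cap. The cap's whole cost is then a loss of information.

## 2 Related work

Besbes, Gur and Zeevi (2015) developed the variation-budget framework. For squared-exponential kernels and unconstrained actions, Hong, Li and Tewari (2023) attain $\tilde O(V^{1/3}T^{2/3})$, and Iwazaki and Takeno (2024) prove a matching lower bound. That rate can be attained without knowing $V$, as can the corresponding rates in Wei and Luo (2021). Pricing under drift is studied by den Boer (2015), Keskin and Zeevi (2017), Jiang and Zhao (2026), and Yang et al. (2026). The terms of our rates that do not involve $\eta$ are familiar bias–variance balances. Our contribution is the dependence on $\eta$.

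A second literature studies frictions. Cheung, Simchi-Levi and Wang (2017) limit the number of price changes, and Koren, Livni and Mansour (2017) charge for movement against a static benchmark. Badiei, Li and Wierman (2015) consider ramp constraints with observed cost functions. Hosseini, Abbasi-Yadkori and Vakili (2026) consider constraints that couple consecutive actions in linear bandits. We know of no earlier minimax rate combining a cap, drift and bandit feedback.

Several of our tools are borrowed. Hiding a reward difference behind a common random walk is the idea of Cesa-Bianchi, Dekel and Shamir (2013) and Dekel, Ding, Koren and Peres (2014). Our walk must itself move slowly, and its effect is measured by squared price increments. Estimating slopes by perturbation goes back to Kiefer and Wolfowitz (1952), with randomized perturbations in Polyak and Tsybakov (1990). Our ramps are a capped version of switchback experiments (Bojinov, Simchi-Levi and Zhao, 2023). The analysis of our sweeps follows that of misspecified elimination in Lattimore, Szepesvári and Weisz (2020). We use no theorem from the source paper.

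## 3 Model

Normalize prices to $[-1,1]$. Revenue curves $f_1,\dots,f_T$ are fixed in advance. The seller posts $p_t$ and observes
$$y_t=f_t(p_t)+\varepsilon_t .$$
Given the past, including the seller's randomization, $\varepsilon_t$ is centered and $1$-sub-Gaussian. Lower bounds use independent standard normal noise. The first price is free, and afterwards $|p_t-p_{t-1}|\le\eta$, where $1/T\le\eta\le1$.

**Benchmarks.** Let $p_t^*$ maximize $f_t$, and define
$$\mathrm{Reg}^{\rm dyn}=\sum_t\big(f_t(p_t^*)-f_t(p_t)\big),\qquad \mathrm{Reg}^{\eta}=\max_{|q_t-q_{t-1}|\le\eta}\sum_t\big(f_t(q_t)-f_t(p_t)\big).$$
Clearly $\mathrm{Reg}^\eta\le\mathrm{Reg}^{\rm dyn}$. We bound the larger from above and the smaller from below, so each rate holds for both.

**Smooth curves.** The source paper's class $\mathcal K(V)$ is defined by
$$\|f_t\|_{\mathcal H_k}\le B,\qquad \sum_t\|f_t-f_{t-1}\|_\infty\le V,$$
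where $k$ is the squared-exponential kernel with length-scale $\ell$.

Put $\psi(p)=e^{-p^2/2\ell^2}$. The functions $\psi(p)(p/\ell)^j/\sqrt{j!}$, $j\ge0$, form an orthonormal basis of $\mathcal H_k$ (Steinwart, Hush and Scovel, 2006). By Cauchy–Schwarz, a function of norm at most $2B$ is entire and bounded by $2Be^{16/\ell^2}$ on the disk of radius $4$. Cauchy's estimates then give the following fact.

**(F)** If $\|f\|_{\mathcal H_k}\le2B$, some polynomial of degree less than $q=O(\log(2+BT))$ approximates $f$, and its derivative approximates $f'$, within $T^{-2}$ on $[-1,1]$.

**Single-peaked curves.** Our second class needs no kernel. Fix $\mu\in(0,1]$. Each $f_t$ is continuously differentiable and satisfies
$$|f_t|\le1,\qquad |p_t^*|\le\tfrac34,\qquad \mu\le\frac{f_t'(p)}{p_t^*-p}\le1\quad(p\ne p_t^*).\tag{P}$$
For $0\le v\le u\le1$, the class $\mathcal S(u,v,V)$ consists of such sequences with
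$$\sum_{t\ge2} e_t\le V,\qquad e_t:=\big(\|f_t-f_{t-1}\|_\infty-u\big)_++\big(|p_t^*-p_{t-1}^*|-v\big)_+ .$$
Thus the curve drifts at speed $u$, its peak drifts at speed $v$, and $V$ pays for anything faster. The peak's average speed is at most $w:=v+V/T$. We assume $wT\ge1$.

Two quantities govern this class. The *information rate* at price range $x$ is
$$I(x)=\min\big\{x^2,\ \max(\eta^2u^{-4/3},\ \eta x)\big\},$$
with $I(x)=x^2$ when $u=0$. The *tracking radius* $H$ solves $H^3I(H)=w$, so that
$$H^2=\max\Big\{w^{2/5},\ \min\Big[\big(wu^{4/3}/\eta^2\big)^{2/3},\ (w/\eta)^{1/2}\Big]\Big\}.\tag{1}$$

Throughout, $L=\lceil3\log_2(2T)\rceil$ and $T$ exceeds a constant. The symbols $C$, $\lesssim$ and $\asymp$ involve constants depending only on $\mu,\ell,B$, unless stated otherwise. A tilde also hides powers of $L$.

## 4 Algorithm: randomized ramps and restarted sweeps

**Ramp cycles.** Suppose $H\le1/4$; otherwise our bound is trivial. Choose an integer $1\le m\le\lceil H/\eta\rceil$ to maximize
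$$J=\frac{h^2}{1+m\min\{1,mu\}^2},\qquad h=\min\{H,m\eta\}.$$
Let $\omega$ be the piecewise linear wave with values $0,1,0,-1,0$ at $0,m,2m,3m,4m$. Put $\Omega=\sum_{s=1}^{4m}\omega(s)^2$, so $\Omega\ge m$.

A *cycle* at center $c$ draws a fair sign $\zeta$ and posts $c+\zeta h\omega(s)$ for $s=1,\dots,4m$. It obeys the cap and ends at $c$. Its slope estimate is
$$\hat g=\frac{\zeta}{h\Omega}\sum_{s=1}^{4m}\omega(s)y_s .$$

**The ramp policy (one peak).** Start at $c=0$ and repeat cycles. After each cycle, consider every $n$ for which the current stay at $c$ contains at least $Ln$ cycles. Split the last $Ln$ cycles into $L$ consecutive groups of $n$, and average $\hat g$ in each group. Put $r_n=h^{-1}\sqrt{2L/(nm)}$.

- If all $L$ averages exceed $2H+r_n$, move the center up by $H$.
- If all are below $-(2H+r_n)$, move it down by $H$.

Use the smallest $n$ that fires, and ignore moves that would leave $[-3/4,3/4]$. A move takes $\lceil H/\eta\rceil$ periods. An *epoch* is one stay together with the move that ends it.

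**The sweep policy (any shape).** Restart every $W$ periods with $A_1=[-1,1]$. In round $r=1,2,\dots$, choose $q$ points of $A_r$ that maximize the absolute Vandermonde determinant, or all of $A_r$ if it has fewer points. By maximality, their Lagrange polynomials are bounded by one on $A_r$.

Visit these points in increasing order, stay $4^r$ periods at each, and interpolate the sample means by a polynomial $\hat f$. Keep
$$A_{r+1}=\{p\in A_r:\hat f(p)\ge\max_{A_r}\hat f-2\beta_r\},\qquad \beta_r=2q\sqrt{2L}\,2^{-r}.$$

## 5 Theory I: how fast a capped seller can learn

**Intuition: noise against confounding.** In $m$ periods the price can move by $m\eta$. Averaged noise has size $m^{-1/2}$, while the level of revenue can move by $mu$. These errors balance at $m=u^{-2/3}$, where the information about the slope is $(m\eta)^2=\eta^2u^{-4/3}$ per period. Longer experiments help only when they are so long that the boundedness of revenue limits the drift. This gives the term $\eta x$.

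**Proposition 5.1 (Ramps attain the information rate).** *In $\mathcal S(u,v,V)$, fix a starting period and a center $c$. Let $G$ be the average of $\hat g$ over $n$ consecutive cycles, and let $V'$ be the sum of $e_t$ over them. Then $G=\bar G+S+E$, where:*

- *$\bar G$ is a nonrandom convex combination of slopes $f_t'(p)$, with $t$ in these cycles and $|p-c|\le H$;*
- *$S$ is a linear combination of the cycles' signs with nonrandom coefficients.*

*Given the earlier history, with probability at least $1-4e^{-L}$,*
$$|E|\le r_n\le4\sqrt{\frac{L}{nmI(H)}},\qquad |S|\le8\sqrt{\frac{L}{nmI(H)}}+\frac{V'}{nh}.$$

**Proof.** The choice $m=\lceil H/\eta\rceil$ gives $J\ge\frac13\min\{H^2,\eta H\}$. The choice $m=\min\{\lceil H/\eta\rceil,\lfloor u^{-2/3}\rfloor\}$ has $m^3u^2\le1$ and gives $J\ge\frac18\min\{H^2,\eta^2u^{-4/3}\}$. Hence the maximizer has $J\ge I(H)/8$.

Within a cycle, write $f_s(c+\zeta h\omega(s))=\alpha_s+\zeta\gamma_s$ with nonrandom $\alpha_s,\gamma_s$. By the mean value theorem, $\gamma_s=h\omega(s)f_s'(p)$ for some $|p-c|\le h$. These terms give $\bar G$.

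The terms $\alpha_s$ contribute $\zeta N$ to $\hat g$. Since $\omega(s+2m)=-\omega(s)$,
$$N=\frac1{h\Omega}\sum_{s=1}^{2m}\omega(s)(\alpha_s-\alpha_{s+2m}).$$
Here $\alpha_s$ and $\alpha_{s+2m}$ average two curves over the same two prices, and the nonnegative weights $\omega(s)$ sum to $m$. Therefore
$$h|N|\le2\min\{1,mu\}+\sum_{t\text{ in the cycle}}e_t.$$
Split each $N$ into two parts bounded by these two terms. Hoeffding's inequality bounds the signed average of the first parts by $2\sqrt{2L/(nmJ)}$, except with probability $2e^{-L}$. The second parts contribute at most $V'/(nh)$.

The remainder $E$ is a martingale sum of noise terms with variance proxy at most $1/(nmh^2)$. So $|E|\le r_n\le\sqrt{2L/(nmJ)}$, except with probability $2e^{-L}$. ∎

The converse says that a slowly drifting level hides almost everything except the *increments* of a signal.

**Proposition 5.2 (No policy learns faster).** *Let $0<\nu\le u^{4/3}$. There is a Gaussian sequence $(a_t)$, independent of the noise and of the seller's randomization, with the following properties.*

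1. *With probability at least $1-T^{-2}$, all $|a_t|\le\frac14$ and all $|a_t-a_{t-1}|\le u/2$.*
2. *Fix any policy and two sequences of curves $F_t,\tilde F_t$. Let $\mathbb P,\tilde{\mathbb P}$ be the laws of the history under $a_t+F_t$ and $a_t+\tilde F_t$. Put $z_t=F_t(p_t)-\tilde F_t(p_t)$ and $z_0=z_{T+1}=0$. Then*
$$\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})\le\frac12\,\mathbb E\min\Big\{\sum_tz_t^2,\ \ 128L\sum_{t=1}^{T+1}\Big[\frac{(z_t-z_{t-1})^2}{\nu}+\nu z_t^2\Big]\Big\}.$$

**Proof.** For $\lambda\in[-\pi,\pi]$, put $s=|1-e^{i\lambda}|^2$. Since $s\ge(2\lambda/\pi)^2$, we have $\frac1{2\pi}\int(\gamma^2+s)^{-1}d\lambda\le1/\gamma$ for $\gamma>0$. Let $(a_t)$ be centered and stationary with spectral density
$$A(\lambda)=\frac{\nu^2}{64L(\nu^2+s)(\nu+s)}.$$
Then
$$\operatorname{Var}a_t=\frac1{2\pi}\int A\le\frac1{64L},\qquad \operatorname{Var}(a_t-a_{t-1})=\frac1{2\pi}\int sA\le\frac{\nu^{3/2}}{64L}\le\frac{u^2}{64L}.$$
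Gaussian tails and a union bound prove the first property.

Let $\Sigma=MM^\top$ be the covariance of $(a_t+\varepsilon_t)_{t\le T}$, with $M$ lower triangular. Given the history and $p_t$, the observation $y_t$ is Gaussian with variance $M_{tt}^2$ under both laws. The two means differ by $M_{tt}(M^{-1}z)_t$. The chain rule therefore gives $\mathrm{KL}=\frac12\mathbb E\,z^\top\Sigma^{-1}z$, even though prices are chosen adaptively.

For each vector $z$, Parseval's identity and pointwise maximization give
$$z^\top\Sigma^{-1}z=\sup_{b\in\mathbb R^T}\big(2b^\top z-b^\top\Sigma b\big)\le\frac1{2\pi}\int\frac{|\hat z(\lambda)|^2}{1+A(\lambda)}\,d\lambda .$$
Always $(1+A)^{-1}\le1$. Also $(1+A)^{-1}\le128L(\nu+s/\nu)$. This is trivial for $s\ge\nu$, and follows from the formula for $1/A$ when $s\le\nu$. Parseval's identity finishes the proof. ∎

**Reading the bound.** Take $z_t=\theta p_t$, prices in $[-x,x]$, and $\nu=\min\{u^{4/3},\eta/x\}$. Apart from two boundary terms, the divergence is $O(L\theta^2I(x))$ per period. Ramps are thus optimal among all adaptive experiments, up to logarithms.

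## 6 Theory II: minimax dynamic regret

**Intuition: locate the peak before it moves.** Locating the peak within $H$ takes $1/(H^2I(H))$ periods. The peak moves that far in $H/w$ periods. Equating the two gives (1), and each period then costs about $H^2$. Each unit of abrupt change adds a chasing cost of $1/\eta$.

**Theorem 6.1 (Single-peaked revenue).** *There is a constant $C$ such that, if $v\le\eta/(CL)$:*

*(a) On every instance in $\mathcal S(u,v,V)$, the ramp policy satisfies*
$$\mathbb E\,\mathrm{Reg}^{\rm dyn}\lesssim L^3\,TH^2+L^2\,\frac{1+V}{\eta}.$$

*(b) For every policy, some sequence of quadratic curves in $\mathcal S(u,v,V)$ gives*
$$\mathbb E\,\mathrm{Reg}^{\eta}\gtrsim L^{-2/3}\min\Big\{T,\ TH^2+\frac{1+V}\eta\Big\}.$$

*If instead $v\ge128\eta$, every policy has worst-case regret $\mathbb E\,\mathrm{Reg}^\eta\gtrsim T$, even when $V=0$.*

**Proof of (a).** Write $I=I(H)$ and $\bar\eta=\min\{\eta,H\}$. We may assume $H\le1/4$ and $H^4\le1/(CL)$, since otherwise the bound is trivial. As $v\le w\le H^5$, we then have $v\le\bar\eta/(CL)$. Both $m$ and the duration of a move are at most $2H/\bar\eta$, and $h\ge m\bar\eta/2$.

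Let $c_t$ be the center of the epoch containing $t$, and put $x_t=|p_t^*-c_t|$. By (P), period $t$ costs at most $x_t^2+H^2$.

*Step 1: every move is justified.* Apply Proposition 5.1 for every starting period and every $n$. If the policy leaves its center early, imagine that it keeps cycling with zero noise. The terms $S$ of $L$ consecutive groups are independent and symmetric, so they all have the same strict sign with probability at most $2^{1-L}$.

Hence, outside an event of probability $T^2(4e^{-L}+2^{1-L})\le1/T$, all the bounds of the proposition hold and no such run of signs occurs. The exceptional event adds $O(1)$ to expected regret, and we exclude it.

If the center moves up, one of the groups has $S\le0$, and therefore $\bar G>2H$. So $f_\tau'(p)>2H$ for some time $\tau$ in the epoch and some $|p-c|\le H$. By (P), $p_\tau^*>c+H$. Downward moves are symmetric. Each move thus brings the center exactly $H$ closer to the peak at some *witness time* in its epoch. In particular, no move is ignored.

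Suppose $k$ epochs begin in $(s,t]$, and let $D(s,t)$ be the distance the peak travels between $s$ and $t$. The first move adds at most $H$ to the distance from the peak. The other $k-1$ have ordered witness times in $(s,t]$. The triangle inequality through these times gives
$$x_t\le x_s+D(s,t)+(2-k)H.\tag{2}$$
Over the whole horizon, this shows that there are at most $3wT/H$ completed moves.

*Step 2: a distant peak forces moves.* Fix $x$ with $12H/\mu\le x\le1$, and put
$$n=\Big\lceil\frac{(64/\mu)^2}{m}\Big(\frac L{Ix^2}+\frac H{\bar\eta}\Big)\Big\rceil,\qquad b=64Lnm\asymp L\Big(\frac L{Ix^2}+\frac H{\bar\eta}\Big).$$
Cut time into blocks of length $b$, and set the last block aside. Let $X_i$ be the value of $x_t$ at the start of block $i$. From there to the start of the next block, let $D_i$ be the peak's travel and $V_i$ the sum of $e_t$.

Call the block *calm* if $D_i\le x$ and $V_i\le\mu xnh/4$. The blocks that violate the second condition have total length
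$$O\big(bV/(xnh)\big)=O\big(LV/(x\bar\eta)\big).\tag{3}$$

We claim that a calm block with $X_i\ge3x$ has $k\ge4$ in (2). Otherwise $p_t^*-c_t$ keeps one sign in the block, say positive, and stays at least $3x-x-3H\ge x$. One epoch occupies at least $b/4$ periods of the block, so it has at least $Ln+1$ complete cycles there. After the first $Ln$ of these, each group average exceeds the threshold $2H+r_n$ by at least
$$\mu(x-H)-2H-16\sqrt{\frac L{nmI}}-\frac{V_i}{nh}\ \ge\ \frac{\mu x}4 .$$
The policy would have moved, a contradiction.

*Step 3: time spent far from the peak.* Let $N(x)=\#\{t:x_t\ge7x\}$. By (2), a calm block containing such a period has $X_i\ge5x$.

Suppose first that $L/(Ix^2)\ge H/\bar\eta$. Each calm block with $X_i\ge5x$ contains a move, and at most $wT/H$ blocks have $D_i>x$. Adding (3) and the last block,
$$N(x)\lesssim\frac{L^2}{Ix^2}\cdot\frac{wT}H+\frac{LV}{x\bar\eta}.$$

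Suppose next that $L/(Ix^2)<H/\bar\eta$. Then $b\lesssim LH/\bar\eta$, so $vb\le H$ if $C$ is large enough, and $D_i\le H+V_i$. In particular, at most $V/H$ blocks have $D_i>x$.

By (2), always $X_{i+1}\le X_i+V_i+3H$. By Step 2, $X_{i+1}\le X_i+V_i-H$ for calm blocks with $X_i\ge3x$. Thus $Y_i=(X_i-4x)_+$ satisfies
$$Y_{i+1}-Y_i\le V_i+3H\,\mathbf 1\{\text{not calm}\}-H\,\mathbf 1\{\text{calm},\ X_i\ge5x\}.$$
Summing, the number of calm blocks with $X_i\ge5x$ is at most $(1+V)/H$ plus three times the number of blocks that are not calm. Together with (3), this gives $N(x)\lesssim L(1+V)/(x\bar\eta)$.

Since $w=H^3I$, both cases yield
$$x^2N(x)\lesssim L^2TH^2+L(1+V)/\bar\eta.$$
Sum over the $O(L)$ values $x=2^j\cdot12H/\mu\le1$. The remaining periods cost $O(TH^2)$. Finally, $(1+V)/H\le2wT/H\le2TH^2$, so $\bar\eta$ may be replaced by $\eta$. ∎

**Proof of the lower bounds.** We use the curves
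$$f_t(p)=a_t+\theta_tp-p^2/2 .$$
The peak is $\theta_t$, and posting $p$ loses $(p-\theta_t)^2/2$.

*Learning.* Suppose $w\le\eta$, so that $H\le1$. For a small constant $c_0$, put
$$\epsilon=c_0HL^{-1/3},\qquad n=2\lceil4\epsilon/w\rceil\le T .$$
Cut time into blocks of length $n$. At position $i$ of block $j$, set $\theta_t=s_j\epsilon\phi_t$, where $\phi_t=\frac2n\min\{i,n-i\}$ and the $s_j$ are independent fair signs. In leftover periods set $\theta_t=0$. Draw $(a_t)$ from Proposition 5.2 with $\nu=\min\{u^{4/3},\eta/\epsilon\}$. If $u=0$, take $a_t=0$, for which the first bound in that minimum still holds.

The peak moves by at most $w/4$ per period, so the capped oracle can follow it exactly. Since $v\le u$, the sequence belongs to $\mathcal S(u,v,V)$ whenever the first property of Proposition 5.2 holds.

Fix a block and suppose its expected regret is at most $n\epsilon^2$. Then $\mathbb E\sum p_t^2\le6n\epsilon^2$ over the block. Flipping its sign gives $z_t=\pm2\epsilon\phi_tp_t$ inside the block and $z_t=0$ outside. By the cap,
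$$|z_t-z_{t-1}|\le2\epsilon\eta+4\epsilon|p_t|/n\le\eta(2\epsilon+|p_t|).$$
Hence $\mathbb E\sum z_t^2\lesssim n\epsilon^4$ and $\mathbb E\sum(z_t-z_{t-1})^2\lesssim n\epsilon^2\eta^2$. Averaged over all the signs, Proposition 5.2 gives
$$\mathrm{KL}\lesssim Ln\epsilon^2I(\epsilon)\lesssim L\big[(\epsilon/H)^3+\epsilon^4\big]\lesssim c_0^3 .$$

For small $c_0$, Pinsker's inequality shows that $s_jp_t\le0$ with probability at least $1/4$ in each period of the block. Its expected regret is therefore at least $\frac18\epsilon^2\sum\phi_t^2\gtrsim n\epsilon^2$. So every block costs $\gtrsim n\epsilon^2$, and the total is $\gtrsim TH^2L^{-2/3}$.

Inadmissible draws of $(a_t)$ contribute $O(1/T)$. Some fixed admissible sequence therefore attains this bound.

*Chasing.* Suppose $\eta\le1/4$, and take $a_t=0$. An *episode* has three parts of $\lceil1/\eta\rceil$ periods each. The peak rests at $0$. It then jumps, at a time $\tau$, to $s/2$ for a fair sign $s$, and rests there. Finally it returns to $0$ at speed at most $\eta$. An episode uses at most $2$ units of $V$.

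The price $p_\tau$ is independent of $s$, and $|p_{\tau+i}-s/2|\ge(\frac12-sp_\tau-i\eta)_+$. By Jensen's inequality, the seller's expected loss is at least
$$\tfrac12\sum_{i\ge0}\big(\tfrac12-i\eta\big)_+^2\ge\frac1{48\eta}.$$
The capped oracle leaves $0$ early and passes $s/4$ at time $\tau$. It loses at most $\frac1{32}+\frac1{192\eta}$. The difference is at least $1/(128\eta)$.

We can fit $\min\{\lfloor V/2\rfloor,\lfloor\eta T/6\rfloor\}$ episodes. If this number is zero, keep the peak at $s/2$ from the start, which gives regret at least $1/(48\eta)$. In both cases regret is $\gtrsim\min\{T,(1+V)/\eta\}$.

*Combining the two.* If $\eta\le1/4$ and $w\le\eta$, the two bounds prove (b). If $\eta\le1/4$ and $w>\eta$, then $V\ge\eta T/2$ and chasing alone gives linear regret. If $\eta>1/4$, run the first construction with $\min\{w,\eta\}$ in place of $w$. This suffices because $(1+V)/\eta\lesssim wT$.

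For the final assertion, let $v\ge128\eta$ and replace each jump by motion at speed $v$. Episodes then use none of $V$. The change affects at most $1/(2v)$ periods, each by at most one unit of regret. Each episode still costs at least $1/(256\eta)$. ∎

**Several peaks: the cost of inspection.** We now return to the source paper's class.

**Theorem 6.2 (Smooth revenue of any shape).** *For $V\ge0$, put*
$$\Psi=\min\Big\{T,\ \sqrt T+\frac1\eta+V^{1/3}T^{2/3}+\sqrt{\frac{VT}\eta}\Big\}.$$
*With $W=\min\{T,\lceil(T/V)^{2/3}+\sqrt{T/(\eta V)}\rceil\}$, the sweep policy has $\mathbb E\,\mathrm{Reg}^{\rm dyn}=\tilde O(\Psi)$ on $\mathcal K(V)$. For every $\alpha>0$ there is $c_\alpha>0$ such that every policy has $\mathbb E\,\mathrm{Reg}^\eta\ge c_\alpha T^{-\alpha}\Psi$ on some instance in $\mathcal K(V)$.*

**Proof of the upper bound.** Consider the interval between two restarts. Let $f$ be its first curve and $V'$ its variation. With probability at least $1-1/T$, the noise in every round-$r$ sample mean is at most $\sqrt{2L}\,2^{-r}$. By (F) and the bound on the Lagrange polynomials, $|\hat f-f|\le\beta_r+qV'$ on $A_r$.

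If the maximizer of $f$ on $A_r$ is eliminated, the maximizer of $\hat f$ is within $2qV'$ of it in value. So the best available value falls by at most $2qV'$ per round. Every price in $A_{r+1}$ then has regret at most $4\beta_r+(2rq+2)V'$ throughout the interval.

There are $O(L)$ rounds, each with $O(q+1/\eta)$ periods of travel, and completed rounds have $4^r\le W$. The interval therefore costs $\tilde O(\sqrt W+1/\eta+WV')$. The total is $\tilde O(T/\sqrt W+T/(\eta W)+VW)$. Substituting $W$, and using the trivial bound $O(T)$, gives $\tilde O(\Psi)$. ∎

The lower bound needs care because the curves are analytic, so a change at one peak is faintly visible at the other. We make it vanish there to high order. Fix an integer $M\ge\max\{2,1/\alpha\}$; constants below may depend on $M$. For $0<\epsilon\le1$, let
$$f^\pm(p)=\kappa\psi(p)\Big[p^2-1\pm\epsilon\Big(\frac{1+p}2\Big)^M\Big],\qquad \rho=\tfrac12T^{-1/(2M)},\qquad \Gamma=\max\Big\{\frac1\epsilon,\frac{\rho^2}\eta\Big\}.$$
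The constant $\kappa\le1$ is chosen so that both curves have norm at most $B$.

**Lemma 6.3.** *Consider a block of $n\ge1/\eta$ periods with $\epsilon n\ge\Gamma$. Suppose the curve is either $f^-$ or $f^+$ throughout, and the earlier history has the same law in both cases. Let $R^\pm$ be the expected dynamic regret in the block. There is $c_1>0$ such that $R^-\le c_1\Gamma$ implies $R^+\gtrsim\epsilon n$.*

**Proof.** Under $f^-$, the maximum is $0$, attained at $-1$. Every price loses $\gtrsim1-p^2$, and positive prices lose $\gtrsim\epsilon$. Under $f^+$, nonpositive prices have $f^+(p)\le0$ and so lose $\gtrsim\epsilon$.

Suppose $\Gamma=1/\epsilon$. Since $\frac12(f^+-f^-)^2\le-2\epsilon f^-$, the divergence between the two laws is at most $2\epsilon R^-\le2c_1$. For small $c_1$, at least half the prices are nonpositive with probability at least $0.9$ under $f^-$. By Pinsker's inequality, this has probability at least $1/2$ under $f^+$.

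Otherwise $\Gamma=\rho^2/\eta\ge1$, so $\eta\le1/4$. Let $\mathcal E$ be the event that all prices in the block lie in $[-1,-1+\rho]$. Outside $\mathcal E$, either all prices are positive, or some price lies in $[-1+\rho,1-\rho]$. In the second case, the cap forces $1-p_t^2\ge\rho/2$ for at least $\rho/(2\eta)$ periods. Either way the loss under $f^-$ is $\gtrsim\Gamma$, so $\mathbb P^-(\mathcal E)\ge0.9$ for small $c_1$.

Stop the experiment when a price outside $[-1,-1+\rho]$ is first chosen. The stopped laws have divergence at most $2n(\rho/2)^{2M}\le1/8$. Hence $\mathbb P^+(\mathcal E)\ge1/2$. ∎

**Proof of the lower bound in Theorem 6.2.** If $\eta T$ is bounded by a constant, use the stationary curves $\pm\kappa p\psi(p)$, reducing $\kappa$ if needed. With probability at least $1/2$ the first price is on the wrong side, and the seller loses $\gtrsim1/\eta\gtrsim T$.

Otherwise take large constants $K$ and then $K'$, and put
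$$n=\min\Big\{T,\Big\lceil K'\Big((T/V)^{2/3}+\sqrt{T/(\eta V)}+1/\eta\Big)\Big\rceil\Big\},\qquad \epsilon=K\Big(\frac1{\sqrt n}+\frac1{\eta n}\Big).$$
Then $\epsilon\le1$ and $\epsilon n\ge K\max\{\Gamma,1/\eta\}$. In each block of length $n$, independently, use $f^+$ with probability $\pi=\Gamma/(\epsilon n)$ and $f^-$ otherwise. Use $f^-$ in leftover periods. The variation is zero if $n=T$, and at most $2\epsilon T/n\le V$ otherwise.

By Lemma 6.3, each block has expected dynamic regret $(1-\pi)R^-+\pi R^+\gtrsim\Gamma$, with a constant independent of $K\ge2$. The capped oracle waits at $-1$ and makes a round trip to the best price in each $f^+$ block. Its expected loss per block is $O(\pi/\eta)=O(\Gamma/K)$. For large $K$, therefore, $\mathbb E\,\mathrm{Reg}^\eta\gtrsim\Gamma T/n$.

Whichever term of $\epsilon$ is larger, $\Gamma\gtrsim\rho^2\epsilon n$. It remains to show $\epsilon T\gtrsim\Psi$. Since $n\le T$, we have $\epsilon T\ge\sqrt T+1/\eta$. If $1/\eta$ is the largest of the three terms defining $n$, then $\epsilon T\gtrsim T$. Otherwise $\epsilon T\gtrsim V\max\{(T/V)^{2/3},\sqrt{T/(\eta V)}\}$. As $\rho^2\ge T^{-\alpha}/4$, the theorem follows. ∎

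## 7 Extensions: smoothness, unknown drift, and several products

**(i) One peak in the kernel model.** For smooth curves, the source paper's drift measure also controls the motion of the peak. This gives the middle rows of the table.

**Corollary 7.1.** *Consider curves satisfying (P) with $\mu\le1/4$ and $\|f_t\|_{\mathcal H_k}\le B$, where $CL^2\le B\le T$. Constants here do not depend on $B$.*

*(a) Under a variation budget $V\ge1$, the minimax regret is $\tilde\Theta(\min\{T,\ V^{2/5}T^{3/5}+V/\eta\})$.*

*(b) If $\|f_t-f_{t-1}\|_\infty\le v$ for all $t$, with $1/T\le v\le\eta/(CL^3)$, it is $\tilde\Theta(Tv^{2/5}+Tv^{14/9}\eta^{-4/3}+1/\eta)$.*

**Proof.** Markov's inequality states that $\|g'\|_\infty\le q^2\|g\|_\infty$ on $[-1,1]$ for polynomials of degree at most $q$. With (P) and (F), it gives
$$\mu|p_t^*-p_{t-1}^*|\le\|f_t'-f_{t-1}'\|_\infty\lesssim L^2\big(\|f_t-f_{t-1}\|_\infty+T^{-2}\big).$$
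So the two classes lie in $\mathcal S(0,0,O(L^2V))$ and $\mathcal S(v',v',0)$ with $v'=O(L^2v)$. Theorem 6.1(a) gives the upper bounds. When $u=w\le\eta$, the inner minimum in (1) is its first term.

For the lower bounds, take the hard quadratics for $\mathcal S(0,0,V)$ and $\mathcal S(v,v,0)$, and halve them. This costs at most a factor two in the lower bound, because the halved experiment can be simulated from the original. Then multiply by
$$\chi(p)=\psi(p)\sum_{j\le N}\frac{(p^2/2\ell^2)^j}{j!}.$$
For some $N=O(L)$, we have $0<\chi\le1$ and $\|\chi-1\|_{C^2}\le T^{-3}$. Multiplication thus preserves (P) and the drift bounds. It changes the law of the history by $O(T^{-2})$ in total variation, and expected regret by $o(1)$. Finally, for $i\le2$,
$$\|p^i\chi\|_{\mathcal H_k}^2=\ell^{2i}\sum_{j\le N}\frac{(2j+i)!}{4^j(j!)^2}=O(L^3).\qquad∎$$

**(ii) Unknown drift.** Without a cap, one policy is nearly optimal for every $V$. With a cap this is false. The argument adapts the detection tradeoff of Garivier and Moulines (2011). At $\eta=T^{-1/2}$, Theorem 6.2 gives the rates $T^{1/2+o(1)}$ for $V=0$ and $T^{3/4+o(1)}$ for $V=1$.

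**Proposition 7.2.** *Let $\eta=T^{-1/2}$ and fix $0<\alpha<1/8$. For large $T$, a policy with expected regret at most $T^{1/2+\alpha}$ on $\mathcal K(0)$ has $\mathbb E\,\mathrm{Reg}^\eta\ge c_\alpha T^{1-2\alpha}$ on some instance in $\mathcal K(1)$.*

**Proof.** Take $\epsilon=1/4$, so that $\Gamma\ge T^{1/2-\alpha}/4$. Run the policy on the stationary curve $f^-$. Among $\lceil4T^{2\alpha}/c_1\rceil$ disjoint blocks of length $n\asymp T^{1-2\alpha}$, one has $R^-\le c_1\Gamma$. Use $f^+$ on that block only, which has variation at most one. By Lemma 6.3 the seller loses $\gtrsim n$, while the capped oracle loses $O(\sqrt T)$. ∎

**(iii) Several products.** Let $p\in[-1,1]^d$, with the cap applied to each coordinate and only total revenue observed. Suppose each $f_t$ is $\mu$-strongly concave, has a $1$-Lipschitz gradient, is bounded by $d$, and peaks in $Q=[-\frac34,\frac34]^d$. Suppose each period changes $f_t$ by at most $u$ and $\nabla f_t$ by at most $v\le u$, uniformly in $p$. Define $H$ by (1) with $w=v\ge1/T$.

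**Proposition 7.3.** *If $v\le\mu^2\eta/2$, some policy has $\mathbb E\,\mathrm{Reg}^{\rm dyn}\le C_{d,\mu}(TH^2+1/v)$. Every policy has worst-case $\mathbb E\,\mathrm{Reg}^\eta\gtrsim L^{-2/3}TH^2$.*

**Proof.** For the lower bound, add $-\frac12\sum_{i\ge2}p_i^2$ to the learning construction.

For the upper bound, assume $H\le1/4$ and work in stages. At center $c\in Q$, run $\lceil H/(mv)\rceil$ cycles in each coordinate. This takes $n\asymp H/v$ periods and gives a vector $G$ of averages. Then travel in a straight line to the projection of $c+G$ onto $Q$.

Let $f$ be the first curve of the stage, $x$ the distance from $c$ to its peak, and $\xi=\|G-\nabla f(c)\|$. By the proof of Proposition 5.1, each coordinate has bias at most $H+nv$ and sub-Gaussian error with variance proxy $O(1/(nI(H)))=O(H^2)$. So $\mathbb E\xi^3\lesssim H^3$.

The map $c\mapsto c+\nabla f(c)$ is a $(1-\mu)$-contraction that fixes the peak. Travel takes at most $1+(x+\xi)/\eta$ periods, and the peak moves at speed at most $v/\mu$. The next stage therefore starts at distance
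$$x'\le(1-\mu)x+\xi+\frac v\mu\Big(n+1+\frac{x+\xi}\eta\Big)\le\Big(1-\frac\mu2\Big)x+2\xi+O(H).$$
By Minkowski's inequality, $Z=x+\xi+H$ has $L^3$ norm $O((1-\mu/2)^j+H)$ in stage $j$. That stage costs $O(nZ^2+Z^3/\eta)$. Summing over at most $T/n+1$ stages gives $O(TH^2+n+1/\eta)$, which proves the claim. ∎

This bound has no logarithms, and it exposes a discontinuity. Take $u=v$. At $\eta=2v/\mu^2$, long-run regret per period is $O(v^{2/9})$. At $\eta=v/128$, the chasing construction shows that it is bounded away from zero.

## 8 Discussion and limitations

**Two timescales.** The source paper recommends a memory of about $v^{-2/3}$ periods, where $v=V/T$. In the confounded regime of Corollary 7.1(b), that number is the length of *one experiment*. The policy pools many experiments, over about $H/v=v^{-2/9}\eta^{-2/3}$ periods. Tighter caps thus call for longer memory, in line with a pattern the source paper reports empirically.

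**More traffic is a weak remedy.** With noise level $\sigma$, rescaling revenue turns the plateau $\eta^2u^{-4/3}$ into $\eta^2\sigma^{-2/3}u^{-4/3}$. On that plateau, dividing the noise variance by a thousand multiplies information by only ten. Doubling the cap multiplies it by four.

**Limitations.** The curves do not react to the seller, and our policies are tuned to known drift parameters. Proposition 7.2 shows that some such knowledge is necessary with several peaks. Theorem 6.2 is tight only up to $T^{o(1)}$. Theorem 6.1 leaves out the range $\eta/(CL)<v<128\eta$, which Proposition 7.3 narrows to a constant factor for gradually drifting concave curves. We report no experiments.

**Conclusion: practical takeaways and open problems.** Comparing a cap with the speed of the optimal price can badly understate its cost. For single-peaked revenue and gradual drift, the cap is essentially free after start-up precisely when $\eta\gtrsim v^{1/5}u^{2/3}$, a threshold that also depends on how fast the level of revenue moves. It remains open whether Theorem 6.1 can be attained without knowing $u$, $v$ and $V$, and what happens when competitors respond to the ramps.
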